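# The quantum memory needed for sample-optimal hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the two error probabilities of a binary quantum hypothesis test are equal, single-copy measurements are known to attain the optimal sample complexity up to a constant factor. We determine what replaces this fact when the errors are unequal. Let $\delta\le\varepsilon\le1/5$ be the errors, let $R=\ln(1/\delta)/\ln(1/\varepsilon)$, and let the states have dimension $d\le\infty$. A tester reads the copies one at a time, keeping unlimited classical data and an $m$-dimensional quantum memory. We prove that, in the worst case over pairs of states, its sample complexity exceeds that of collective measurements by a factor
$$\Theta(R)\quad\text{if } m=1,\qquad\qquad \Theta\!\left(1+\frac{\min\{d,\ln(1+R)\}}{m}\right)\quad\text{if } m\ge2,$$
with universal constants. Joint measurements on blocks of any fixed size still lose the factor $\Theta(R)$, whereas one persistent qubit reduces the loss exponentially. For fixed $\varepsilon$, sample optimality for all pairs of states is possible if and only if the memory has at least $\log_2\ln\ln(1/\delta)-O(1)$ qubits.

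## I. Introduction

The best measurement for distinguishing $\rho^{\otimes n}$ from $\sigma^{\otimes n}$ generally acts on all $n$ copies together. Copies often arrive one after another, so such a measurement requires quantum storage. An experimenter with little storage will want to know how many extra copies make up for it.

Cheng, Datta, Liu, Nuradha, Salzmann, and Wilde [1] gave an encouraging answer for symmetric testing with fixed priors. Applying the Fuchs–Caves measurement to each copy needs no quantum storage and loses only a constant factor in sample complexity, uniformly in the states. Their bounds for asymmetric testing use collective measurements. This contrast suggests our question: *what is the smallest quantum memory that makes their observation true for all error probabilities?*

Previous work covers the two extremes. Without quantum memory, the Stein exponent is the measured relative entropy, even for adaptive strategies [2], and this falls short of the quantum relative entropy for noncommuting full-rank states [3]. With enough memory, the optimal test can be performed exactly. Blume-Kohout, Croke, and Zwolak [4] do so with one qubit for two pure states and with $O(d^2\log n)$ qubits for mixed states. For a fixed pair of states and $\delta\to0$, the collective sample complexity is now known up to a state-dependent additive constant [5,6], using a test based on the Schur transform.

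Bounded memory has also been studied for learning and property testing [7,8] and for discriminating channels and processes [9,10]. A recent study of composite sequential tests compares block and collective measurements and leaves persistent memory of fixed size open [11]. We know of no earlier tight tradeoff between samples and quantum memory for two known mixed states.

We establish such a tradeoff in three parts:

1. Without memory the loss is of order $R$, even if any fixed number of copies may be measured together.
2. An explicit tester with an $m$-dimensional memory, $m\ge2$, loses at most $O(1+\min\{d,\ln(1+R)\}/m)$ on every pair of states.
3. A single pair of states forces this loss for every $m$, against all adaptive testers.

The last two parts are the main results. The form of the answer resembles the classical cost of compressing each sample to a small alphabet [12,13], and we borrow from that literature the idea of counting scales of the likelihood ratio. Here, however, classical information is free, and commuting states incur no loss at all.

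## II. Background

We write $\lesssim$, $\gtrsim$, and $\asymp$ for relations that hold up to universal positive constants. The states $\rho\ne\sigma$ act on a separable Hilbert space $\mathcal H$ of dimension $2\le d\le\infty$. Probability distributions are regarded as commuting states.

Throughout, $0<\delta\le\varepsilon\le1/5$. The case $\delta>\varepsilon$ follows by exchanging the hypotheses. Set
$$R:=\frac{\ln(1/\delta)}{\ln(1/\varepsilon)},\qquad s:=\frac1{1+R},\qquad a:=s\ln\frac1\delta,\qquad L:=\min\{d,\ln(1+R)\}.$$
Then $\varepsilon^{1-s}=\delta^s=e^{-a}$ and $a\ge\frac12\ln5$. Besides the relative entropy $D(\rho\|\sigma)$, we use
$$H_s(\rho,\sigma):=1-\operatorname{Tr}[\rho^{1-s}\sigma^s],\qquad \xi(\rho,\sigma):=-\ln\operatorname{Tr}[\rho^{1-s}\sigma^s],\qquad h:=\|\sqrt\rho-\sqrt\sigma\|_2 .$$
Note that $\xi\ge H_s$ and $h^2=2H_{1/2}$. We rely on four published facts.

- **Data processing** [14]. The quantity $\xi$ does not increase under channels.
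- **Chernoff inequality** [15]. For $A,B\ge0$, some $0\le T\le I$ satisfies $\operatorname{Tr}[A(I-T)]+\operatorname{Tr}[BT]\le\operatorname{Tr}[A^{1-s}B^s]$.
- **Fuchs–Caves measurement** [16], [1, Appendix A]. In finite dimensions, some measurement has outcome distributions $P,Q$ with $H_{1/2}(P,Q)=1-\|\sqrt\rho\sqrt\sigma\|_1\ge h^2/4$.
- **Operator Jensen inequality** [17]. If $\Psi$ is unital and completely positive and $W>0$, then $\Psi(\ln W)\le\ln\Psi(W)$.

As in [1], $n^*=n^*(\rho,\sigma,\varepsilon,\delta)$ is the least $n\ge1$ for which some test on $n$ copies errs with probability at most $\varepsilon$ under $\rho$ and at most $\delta$ under $\sigma$. Part (i) of the next lemma is a routine quantum version of the classical formula in [18] and [13, Theorem 2].

**Lemma 1.** *Write $\xi=\xi(\rho,\sigma)$.*

*(i) We have $a/(8\xi)\le n^*\le1+2a/\xi$.*

*(ii) If $3\le\xi<\infty$, some single-copy measurement has $\xi(P,Q)\ge\xi/4$.*

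*(iii) If $d<\infty$, some single-copy measurement has $H_s(P,Q)\ge sh^2/2\ge sH_s(\rho,\sigma)/2$.*

*Proof.* See Appendix A. ∎

## III. Statement of the problem

**Definition 2 (Tester with bounded quantum memory).** An *$m$-dimensional tester* holds a register $\mathbb C^m$, prepared in a fixed state. When a copy arrives, it applies a quantum instrument from $\mathbb C^m\otimes\mathcal H$ to $\mathbb C^m$ with finitely many outcomes. The instrument may depend on $\rho,\sigma,\varepsilon,\delta$ and on all earlier outcomes. After $n$ copies, the tester decides on the basis of its outcomes. We write $n_m=n_m(\rho,\sigma,\varepsilon,\delta)$ for the least $n$ at which such a tester meets both error constraints.

Only quantum information kept between copies is charged. Randomness, temporary ancillas, and a final measurement of the memory can all be included in the instruments. The case $m=1$ is that of adaptive single-copy measurements.

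**Definition 3 (Price of bounded memory).** Define
$$\mathsf P_m(d,\varepsilon,\delta):=\sup_{\rho\ne\sigma}\frac{n_m(\rho,\sigma,\varepsilon,\delta)}{n^*(\rho,\sigma,\varepsilon,\delta)},$$
where the supremum runs over states in dimension $d$.

In this language, the observation of [1] is that $\mathsf P_1=O(1)$ when $\varepsilon=\delta$.

## IV. Sample complexity results

### A. Testing without quantum memory

**Theorem 4 (Single-copy and block measurements).** *Every pair of states satisfies $n_1\lesssim R\,n^*$. Conversely, for all $\varepsilon,\delta$ and every $b\in\mathbb N$, there is a pair of full-rank qubit states with the following property. Every adaptive strategy that measures at most $b$ copies at a time, and keeps only classical data between measurements, needs $\gtrsim R\,n^*$ copies.*

*Proof.* See Appendix B. ∎

This theorem serves as a baseline. Its source is the known gap between the Bures and Kubo–Mori metrics [19,20].

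The example also suggests how memory helps. In it, $\sigma$ has a small eigenvalue of order $e^{-\omega}$, and $\rho$ is $\sigma$ rotated by an angle $\theta$ with $\theta^2\ll e^{-\omega}$. A measurement of one copy yields relative entropy $O(\theta^2)$. Now let a memory qubit exchange excitations weakly with $\theta^{-2}$ successive copies. Under $\rho$ the amplitudes add coherently, and the memory becomes excited with constant probability. Under $\sigma$ that probability stays of order $e^{-\omega}$. Reading the memory therefore yields relative entropy of order $\omega\theta^2$ per copy.

### B. Testing with bounded quantum memory

A version of this mechanism works for every pair of states.

**Theorem 5 (Achievability).** *For every pair of states and every $m\ge2$,*
$$n_m\lesssim\left(1+\frac Lm\right)n^*.$$

*Proof.* See Appendix C. ∎

The proof splits the Nussbaum–Szkoła log-likelihood ratio [21] into geometric scales, of which $O(L)$ matter. Each scale is either detected by a single-copy measurement or can be accumulated in one excited level of the memory. In the second case the tester applies the same unitary to each copy, as in a collision model [22], and periodically measures and resets the memory. Coupling to the largest scales first keeps noise at small scales from contaminating them.

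One might hope that a more elaborate strategy could collect many scales in one qubit. The next theorem rules this out.

**Theorem 6 (Converse).** *For every $K\in\mathbb N$ there are full-rank states $\rho,\sigma$ on $\mathbb C^{2K}$ and a number $\theta>0$ such that $D(\rho\|\sigma)\asymp K\theta^2$ and*
$$n_m\gtrsim\frac{\ln(1/\delta)}{m\theta^2}\quad\text{for all } m,\varepsilon,\delta,\qquad\quad n^*\lesssim\frac{\ln(1/\delta)}{K\theta^2}\quad\text{whenever } 2^K\le1+R.$$

*Proof.* See Appendix D. ∎

The main tool is a matrix-valued version of the variational inequality for measured relative entropy in [3]. It bounds the information gained from one copy, whatever the memory already contains. The dimension enters because the logarithms of the eigenvalues of an $m\times m$ positive matrix have differences at only $O(m)$ dyadic scales.

### C. The price of bounded memory

**Corollary 7.** *For all $2\le d\le\infty$ and $0<\delta\le\varepsilon\le1/5$,*
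$$\mathsf P_1\asymp R,\qquad\qquad\mathsf P_m\asymp1+\frac{\min\{d,\ln(1+R)\}}m\quad(m\ge2).$$

*Proof.* The first claim is Theorem 4. For the second, use Theorem 5, the bound $\mathsf P_m\ge1$, and Theorem 6 with $K=\min\{\lfloor d/2\rfloor,\lfloor\log_2(1+R)\rfloor\}\asymp L$. Embedding a pair in a larger space changes neither $n_m$ nor $n^*$. ∎

For fixed $\varepsilon$, small $\delta$, and unrestricted dimension, this reads as follows.

| Quantum memory | Worst-case factor in samples |
|---|---|
| None, even with blocks of fixed size | $\Theta(\ln(1/\delta))$ |
| One qubit | $\Theta(\ln\ln(1/\delta))$ |
| $q\ge1$ qubits | $\Theta(1+2^{-q}\ln\ln(1/\delta))$ |

The factor is therefore bounded exactly when $q\ge\log_2\ln\ln(1/\delta)-O(1)$. In finite dimensions, a memory as large as one copy suffices at all error levels. The same bounds also control error exponents.

**Corollary 8.** *Let $d<\infty$, $m\ge2$, and $\mathcal E_m:=\liminf_{\delta\to0}\ln(1/\delta)/n_m(\rho,\sigma,\varepsilon,\delta)$. The infimum of $\mathcal E_m/D(\rho\|\sigma)$ over pairs with $0<D(\rho\|\sigma)<\infty$ is $\asymp\min\{1,m/d\}$.*

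*Proof.* By the quantum Stein lemma [23,24], $\ln(1/\delta)/n^*\to D(\rho\|\sigma)$. The lower bound follows from Theorem 5. The upper bound follows from $n_m\ge n^*$ and Theorem 6 with $K=\lfloor d/2\rfloor$. ∎

## V. Summary and future directions

We have determined, up to universal constants, the worst-case sample cost of bounded quantum memory as a function of both errors, the dimension of the states, and the dimension of the memory. The first qubit reduces the cost from $R$ to at most order $\ln(1+R)$. After that, the cost falls in inverse proportion to the memory dimension until it is constant.

Several questions remain. Our converse concerns the worst pair of states, and we do not have a formula for $n_m$ that is tight for each pair. The constants in Theorem 5 are large, and we have not tried to optimize them. We also assume a noiseless memory and do not count gates. Because the tester relies on very rare false excitations, its tolerance to heating of the memory deserves study.

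## Appendix A: Proof of Lemma 1 and two auxiliary lemmas

*Proof of Lemma 1.* For $a'>0$, define $\varepsilon',\delta'$ by $\varepsilon'^{\,1-s}=\delta'^{\,s}=e^{-a'}$. The Chernoff inequality with $A=\rho^{\otimes n}/\varepsilon'$ and $B=\sigma^{\otimes n}/\delta'$ gives a test with errors at most $\varepsilon',\delta'$ whenever $n\xi\ge2a'$. Conversely, the outcome distributions of any test with these errors satisfy $\sum P^{1-s}Q^s\le2e^{-a'}$.

Taking $a'=a$ gives the upper bound in (i). By data processing it also gives $n^*\xi\ge a-\ln2>a/8$. Taking $n=1$ and $a'=\xi/2$ gives (ii).

For (iii), the function $s\mapsto H_s$ is concave and nonnegative on $(0,1)$. Hence $2sH_{1/2}\le H_s\le2H_{1/2}$ for $s\le1/2$. Now use the Fuchs–Caves measurement. ∎

**Lemma 9 (From one experiment to a test).** *Let $\Gamma\ge1$. Suppose that, for every pair in finite dimension at most $d$, some $m$-dimensional tester on some number $N'$ of copies has outcome distributions with $H_s(P,Q)\ge N'H_s(\rho,\sigma)/\Gamma$. Then $n_m\lesssim\Gamma n^*$ for every pair in dimension $d$.*

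*Proof.* First let the dimension be finite. If $\xi=\infty$, one copy suffices. If $3\le\xi<\infty$, then Lemma 1(ii), followed by Lemma 1(i) for the classical outcomes, gives $n_1\le1+8a/\xi$.

If $\xi<3$, set $y=H_s(\rho,\sigma)/\Gamma\ge\xi/(4\Gamma)$. Since $H_s(P,Q)\le1$, we have $N'\le1/y$. Repeating the experiment and testing classically takes at most $N'(1+2a/(N'y))\le(1+2a)/y$ copies. In all cases,
$$n_m\lesssim1+\Gamma a/\xi,\tag{A1}$$
and Lemma 1(i) completes the argument.

If $d=\infty$, first apply to each copy a channel that preserves a large finite-dimensional subspace and replaces its complement by a fixed state. The outputs $\rho',\sigma'$ can be made arbitrarily close to $\rho,\sigma$ in trace norm. The optimal test on $n^*$ copies then has errors arbitrarily close to its original ones. Because $a-\ln2>a/8$ is strict, we can ensure $n^*\xi(\rho',\sigma')\ge a/8$. Now apply (A1) to $\rho',\sigma'$. ∎

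**Lemma 10 (Few points have few scales).** *Given $n$ real numbers in increasing order, let $G(\omega)$ be the sum of those consecutive gaps that are at most $\omega$. If $\omega_k>0$ and $\omega_{k+1}\ge2\omega_k$, then $\sum_kG(\omega_k)/\omega_k\le2n$.*

*Proof.* A gap $\gamma$ contributes $\gamma\sum_{k:\,\omega_k\ge\gamma}\omega_k^{-1}\le2$. ∎

## Appendix B: Proof of Theorem 4

The upper bound follows from Lemmas 1(iii) and 9 with $\Gamma=2/s$.

For the lower bound, let $\omega\ge2$, $p=1/(1+e^\omega)$, and $\sigma_\omega=\operatorname{diag}(1-p,p)$. Let $\rho_\omega$ be its rotation by an angle $\theta\in(0,1)$:
$$\rho_\omega=\sigma_\omega+(1-2p)\begin{pmatrix}-\sin^2\theta&\sin\theta\cos\theta\\ \sin\theta\cos\theta&\sin^2\theta\end{pmatrix}.\tag{B1}$$
Direct computation gives $D(\rho_\omega\|\sigma_\omega)=(1-2p)\,\omega\sin^2\theta$ and
$$H_s(\rho_\omega,\sigma_\omega)=(1-p)(1-e^{-s\omega})(1-e^{-(1-s)\omega})\sin^2\theta\gtrsim s\omega\theta^2\qquad\text{if } s\omega\le1.\tag{B2}$$
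Take $\omega=1/s$. Lemma 1(i) gives $n^*\lesssim s\ln(1/\delta)/\theta^2$.

For a block of $j\le b$ copies, let $\tau=\sigma_\omega^{\otimes j}$, and let the Hermitian operator $Z$ solve $\rho_\omega^{\otimes j}-\tau=(\tau Z+Z\tau)/2$. Then $Z=2\theta(1-2p)\sum_iX_i+O_{b,\omega}(\theta^2)$, where $X_i$ is the Pauli $X$ operator on copy $i$. For any POVM $\{E_x\}$, Cauchy–Schwarz gives
$$D(P\|Q)\le\sum_x\frac{(\operatorname{Re}\operatorname{Tr}[\tau ZE_x])^2}{\operatorname{Tr}[\tau E_x]}\le\operatorname{Tr}[\tau Z^2]\le5j\theta^2,$$
provided $\theta$ is small enough in terms of $b$ and $\omega$. By the chain rule, the complete record of an adaptive strategy on $n$ copies has relative entropy at most $5n\theta^2$.

Let $f$ equal $1/\delta$ on records that accept $\rho$, and $1$ otherwise. For a successful test,
$$\mathbb E_P[\ln f]-\ln\mathbb E_Q[f]\ge\tfrac45\ln(1/\delta)-\ln2\ge\tfrac13\ln(1/\delta).\tag{B3}$$
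The left side is at most the relative entropy of the record, by the Donsker–Varadhan inequality. Thus $n\ge\ln(1/\delta)/(15\theta^2)\gtrsim R\,n^*$. ∎

## Appendix C: Proof of Theorem 5

We verify the hypothesis of Lemma 9 with $\Gamma\lesssim1+L/m$, so the dimension is finite here. We use two universal constants: a small $\kappa>0$, chosen first, and a large $\Lambda\ge16$, chosen afterward. Constants in $O(\cdot)$ are independent of both. Constants in $\lesssim$ may depend on them.

### 1. Selecting the scales

Write $\rho=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_j\nu_j|f_j\rangle\langle f_j|$. The Nussbaum–Szkoła distributions are
$$\hat P(i,j)=\lambda_i|\langle e_i|f_j\rangle|^2,\qquad\hat Q(i,j)=\nu_j|\langle e_i|f_j\rangle|^2.$$
They have the same $H_s$ and $h$ as $\rho,\sigma$. Let $\omega_k=\Lambda^k$, and let $K\ge0$ be the largest integer with $\omega_K\le1/s$. Set $c_0=h^2$ and, for $1\le k\le K$,
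$$\Omega_k=\{(i,j):\lambda_i>e^{\omega_k}\nu_j\},\qquad\mu_k=\hat P(\Omega_k),\qquad c_k=\omega_k\mu_k.$$
We claim that
$$H_s(\rho,\sigma)\lesssim s\sum_{k=0}^Kc_k.\tag{C1}$$
Indeed, $H_s$ is the sum of the nonnegative terms $(1-s)\hat P+s\hat Q-\hat P^{1-s}\hat Q^s$. Put $z=\ln(\hat P/\hat Q)$. A term with $z\le\Lambda$ is at most
$$s(\hat Pz-\hat P+\hat Q)\le s(\hat P-\hat Q)^2/\hat Q\lesssim s\big(\hat P^{1/2}-\hat Q^{1/2}\big)^2.$$
A term with $z>\Lambda$ is at most
$$s\hat P\min\{z,1/s\}\le s\Lambda\hat P\Big(1+\sum_{k=1}^K\omega_k\mathbf 1[z>\omega_k]\Big),$$
and for such a term $\hat P\le4(\hat P^{1/2}-\hat Q^{1/2})^2$. Summing proves (C1).

We next regularize the sequence $(c_k)$, in the manner of a frequency envelope [25]. Call $k$ *good* if $c_j\le2^{|j-k|}c_k$ for all $0\le j\le K$. For any $j$, an index $k$ maximizing $2^{-|j-k|}c_k$ is good by the triangle inequality, and it satisfies $c_j\le2^{-|j-k|}c_k$. Hence $\sum_jc_j\le3\sum_{k\text{ good}}c_k$.

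There are $\lesssim L$ good indices. First, $K+1\lesssim\ln(1+R)$. Second, a good index $1\le k<K$ has $\mu_k>0$ and $\mu_{k+1}\le(2/\Lambda)\mu_k$, so some difference $\ln\lambda_i-\ln\nu_j$ lies in $(\omega_k,\omega_{k+1}]$. For the at most $2d$ logarithms of positive eigenvalues, this implies $G(\omega_{k+1})/\omega_{k+1}\ge1/\Lambda$. Lemma 10 allows at most $4\Lambda d$ such indices.

Let $\mathcal S$ consist of the $m-1$ good indices $k\ge1$ with the largest $c_k$, or all of them if there are fewer. Then
$$H_s(\rho,\sigma)\lesssim s\Big(1+\frac Lm\Big)\Big(c_0+\sum_{k\in\mathcal S}c_k\Big).\tag{C2}$$
If $\mathcal S$ is empty, Lemma 1(iii) finishes the proof. Otherwise set $N=\lceil1/\mu_{\min\mathcal S}\rceil$ and $b_k=\sqrt{N\mu_k}$. For $k\in\mathcal S$, goodness gives $\mu_l\le\mu_k/4$ for $l>k$. It also shows that $h^2$ and $\mu_{\min\mathcal S}$ are at most $(2\Lambda)^k\mu_k\le\omega_k^2\mu_k$. Therefore
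$$\omega_k^{-1}\le b_k\le\sqrt2,\qquad h\le\omega_k\sqrt{\mu_k},\qquad\sum_{l\in\mathcal S,\ l\ge k}b_l\le2b_k.\tag{C3}$$

### 2. Coupling operators

For $k\in\mathcal S$, define
$$B_k=\frac\kappa{b_k}\sum_{(i,j)\in\Omega_k}|e_i\rangle\langle e_i|f_j\rangle\langle f_j|.$$
A similar truncation appears in Li's test [26]. Using $\hat Q(\Omega_k)\le e^{-\omega_k}\mu_k$, we obtain
$$\operatorname{Tr}[\rho B_k]=\frac{\kappa b_k}N,\quad\ \|\sqrt\rho B_k\|_2=\frac\kappa{\sqrt N},\quad\ |\operatorname{Tr}[\sigma B_k]|\le\frac{e^{-\omega_k}}N,\quad\ \|B_k\sqrt\sigma\|_2^2\le\frac{e^{-\omega_k}}N.\tag{C4}$$
Introduce the contractions
$$C_k=(I+B_k^\dagger B_k)^{-1/2},\quad C_k'=(I+B_kB_k^\dagger)^{-1/2},\quad S_k=B_kC_k=C_k'B_k,\quad E_k=I-C_k^2.$$
Since $E_k\le B_k^\dagger B_k$, we have $\operatorname{Tr}[\sigma E_k]\le e^{-\omega_k}/N$. Call $k$ *visible* if $\operatorname{Tr}[\rho E_k]>\kappa^2\mu_k$, and *hidden* otherwise.

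For each of these two classes $\mathcal S'$, we will construct an experiment on $N'$ copies with events $F_k$, $k\in\mathcal S'$, satisfying
$$P(F_k)\ge\tfrac14\kappa^2N'\mu_k,\qquad Q(F_k)\le\frac{N'}Ne^{-\omega_k/2}.\tag{C5}$$

To see that this suffices, let $z=\ln(P/Q)$. Since $1/N\le\omega_k^2\mu_k$ and $\Lambda$ is large,
$$P(z>\omega_k/4)\ge P(F_k)-e^{\omega_k/4}Q(F_k)\ge\tfrac18\kappa^2N'\mu_k.$$
An outcome with $z>0$ contributes $P\,g(z)$ to $H_s(P,Q)$, where $g(z)=1-e^{-sz}-s(1-e^{-z})$, and all other contributions are nonnegative. The function $g$ is increasing on $[0,\infty]$. Also $g(\omega_k/4)\ge s\omega_k/8$, because $16\le\omega_k\le1/s$. The geometric growth of $\omega_k$ then gives $g(z)\ge\frac s{16}\sum_k\omega_k\mathbf 1[z>\omega_k/4]$. Consequently,
$$H_s(P,Q)\gtrsim sN'\sum_{k\in\mathcal S'}c_k.$$
Lemma 1(iii) gives the corresponding bound for $c_0$. By (C2), the best of these three experiments meets the hypothesis of Lemma 9.

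### 3. Visible scales

Take $N'=1$ and measure the observable $Y=\sum_{k\text{ visible}}e^{3\omega_k/4}E_k$. Let $F_k$ be the event $Y>e^{\omega_k/2}$, with spectral projection $\Theta_k$. Since $\operatorname{Tr}[\sigma Y]\le1/N$, Markov's inequality gives the second bound in (C5). By (C3),
$$\|E_k^{1/2}(I-\Theta_k)\sqrt\rho\|_2\le e^{-3\omega_k/8}\|Y^{1/2}(I-\Theta_k)\sqrt\rho\|_2\le e^{-3\omega_k/8}\big(N^{-1/2}+e^{\omega_k/4}h\big)\le2\omega_ke^{-\omega_k/8}\sqrt{\mu_k}.$$
For large $\Lambda$ this is at most $\kappa\sqrt{\mu_k}/2$. Visibility means $\|E_k^{1/2}\sqrt\rho\|_2>\kappa\sqrt{\mu_k}$. Hence $\|\Theta_k\sqrt\rho\|_2\ge\kappa\sqrt{\mu_k}/2$, which is the first bound in (C5).

### 4. Hidden scales

Relabel the hidden indices as $1,\dots,r$ in increasing order, so that $r\le m-1$. The memory has basis $|0\rangle,\dots,|r\rangle$. Let $U_k$ be the unitary that acts as
$$\begin{pmatrix}C_k&-S_k^\dagger\\S_k&C_k'\end{pmatrix}\quad\text{on }\operatorname{span}\{|0\rangle,|k\rangle\}\otimes\mathcal H$$
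and as the identity elsewhere.

The experiment starts in $|0\rangle$. For each of $N'=N$ copies, it applies $U=U_1U_2\cdots U_r$ and discards the copy. It then measures the memory level. Let $F_k$ be the event that the level is at least $k$.

For $1\le k<l\le r$, the blocks of $U$ are
$$U_{00}=C_1\cdots C_r,\qquad U_{kl}=-S_kC_{k+1}\cdots C_{l-1}S_l^\dagger,\qquad U_{lk}=0,$$
and, for $1\le k\le r$,
$$U_{k0}=B_kC_k\cdots C_r,\qquad U_{0k}=-C_1\cdots C_kB_k^\dagger,\qquad U_{kk}=C_k'.$$

We need an estimate for products. Let $\tau$ be a state and $X$ a product of operators $C_j$. Let $\eta$ be the sum of $\operatorname{Tr}[\tau E_j]^{1/2}$ over its factors, counted with multiplicity. Then
$$\|(I-X)\sqrt\tau\|_2\le\eta,\qquad\|\sqrt\tau(I-X)\|_2\le\eta,\qquad|\operatorname{Tr}[\tau(I-X)]|\le\eta^2.\tag{C6}$$
For one factor this follows from $(I-C_j)^2\le I-C_j\le E_j$. The general case follows by induction and taking adjoints, using
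$$I-XX'=(I-X)+X(I-X')=(I-X)+(I-X')-(I-X)(I-X').$$

**The signal under $\rho$.** Define the matrix $\bar U_{jk}=\operatorname{Tr}[\rho U_{jk}]$ and the vector $x(t)=\bar U^t|0\rangle$. Let $A$ be the $(k,0)$ block of the full $N$-copy unitary. The probability of level $k$ is
$$\operatorname{Tr}[\rho^{\otimes N}A^\dagger A]\ge|\operatorname{Tr}[\rho^{\otimes N}A]|^2=|x_k(N)|^2.$$
Hidden indices satisfy $\operatorname{Tr}[\rho E_j]^{1/2}\le\kappa b_j/\sqrt N$. Thus (C3), (C4), (C6), and Cauchy–Schwarz give
$$\bar U_{k0}=\frac{\kappa b_k}N(1+O(\kappa)),\qquad\bar U_{0k}=O(\kappa/N),\qquad\bar U_{00}=1+O(\kappa^2/N).$$
For $l>k\ge1$, we also have $|\bar U_{kl}|\le\|\sqrt\rho S_k\|_2\|\sqrt\rho S_l\|_2\le\kappa^2/N$. Finally, $0\le I-C_k'\le B_kB_k^\dagger$ gives $|\bar U_{kk}-1|\le\kappa^2/N$.

Let $t<N$, and suppose $|x_l(t')|\le2\kappa b_l$ for all $l\ge1$ and $t'\le t$. Since $\bar U$ is a contraction, $|x_0|\le1$. Each step therefore changes $x_0$ by $O(\kappa^2/N)$, so $x_0(t')=1+O(\kappa^2)$. The triangular structure and (C3) now yield
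$$x_k(t'+1)-x_k(t')=\bar U_{k0}\,x_0(t')+O\Big(\frac{\kappa^2}N\sum_{l\ge k}|x_l(t')|\Big)=\frac{\kappa b_k}N(1+O(\kappa)).$$
For small $\kappa$, summing over $t'$ extends the supposition to $t+1$. At the final step it gives $|x_k(N)|\ge\kappa b_k/2$. This proves the first bound in (C5).

**The noise under $\sigma$.** Let $p_k(t)$ be the probability of a level at least $k$ after $t$ copies. We show by induction on $t\le N$ that
$$p_k(t)\le\frac tNe^{-\omega_k/2}\qquad\text{for all } k\ge1.\tag{C7}$$
Let $\Pi=\sum_{l\ge k}|l\rangle\langle l|$ and $V=U_k\cdots U_r$. The unitaries $U_1,\dots,U_{k-1}$ commute with $\Pi$, and $V$ commutes with $\Pi+|0\rangle\langle0|$. Hence
$$U^\dagger\Pi U=\Pi+|0\rangle\langle0|-V^\dagger|0\rangle\langle0|V.$$
The compression of $V^\dagger|0\rangle\langle0|V$ to the range of $\Pi$ is positive, so we may drop it in an upper bound. The $(0,l)$ entry of the memory state has modulus at most $\sqrt{p_l(t)}$. It follows that
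$$p_k(t+1)-p_k(t)\le\operatorname{Tr}[\sigma(I-V_{00}^\dagger V_{00})]+2\sum_{l\ge k}\sqrt{p_l(t)}\,\big|\operatorname{Tr}[\sigma V_{0l}^\dagger V_{00}]\big|.\tag{C8}$$

Here $V_{00}=C_k\cdots C_r$ and $V_{0l}^\dagger V_{00}=-S_lX$, with $X=(C_{l-1}\cdots C_k)(C_k\cdots C_r)$. For both $X$ and $V_{00}^\dagger V_{00}$, estimate (C6) applies with $\tau=\sigma$ and $\eta=O(e^{-\omega_k/2}/\sqrt N)$. The first term in (C8) is therefore $O(e^{-\omega_k}/N)$.

For the other terms, write
$$S_lX=B_l-(I-C_l')B_l-S_l(I-X).$$
Since $(I-C_l')^2\le S_lS_l^\dagger$, bounds (C3) and (C4) give
$$\|\sqrt\sigma(I-C_l')\|_2\le\|\sqrt\sigma S_l\|_2\le\|\sqrt\rho S_l\|_2+h=O(\omega_k/\sqrt N).$$
Cauchy–Schwarz now yields $|\operatorname{Tr}[\sigma S_lX]|=O(\omega_ke^{-\omega_k/2}/N)$. By the induction hypothesis, $\sum_{l\ge k}\sqrt{p_l(t)}=O(e^{-\omega_k/4})$.

The right side of (C8) is thus $O(\omega_ke^{-3\omega_k/4}/N)$, which is at most $e^{-\omega_k/2}/N$ for large $\Lambda$. This proves (C7), and with it (C5) and the theorem. ∎

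## Appendix D: Proof of Theorem 6

### 1. The states and an operator inequality

In this appendix, $\omega_k=2^k$ and $q_k=2^{-k}/(1-2^{-K})$ for $1\le k\le K$. Thus $\sum_kq_k=1$ and $1\le q_k\omega_k\le2$. With the qubit states (B1), define
$$\rho=\bigoplus_{k=1}^Kq_k\rho_{\omega_k},\qquad\sigma=\bigoplus_{k=1}^Kq_k\sigma_{\omega_k},\qquad\theta^2=c\,e^{-\omega_K},$$
where $c>0$ is a small universal constant. Then $D(\rho\|\sigma)\asymp K\theta^2$. If $2^K\le1/s$, then (B2) gives $H_s(\rho,\sigma)\gtrsim sK\theta^2$, and Lemma 1(i) gives the claimed bound on $n^*$.

For an operator $W$ on $\mathbb C^m\otimes\mathcal H$, write $\mathbb E_\tau[W]=\operatorname{Tr}_{\mathcal H}[(I\otimes\tau)W]$.

**Lemma 11.** *For these states and every $m$, there is $g\lesssim m\theta^2$ such that every $W>0$ on $\mathbb C^m\otimes\mathcal H$ satisfies*
$$\mathbb E_\rho[\ln W]\le\ln\mathbb E_\sigma[W]+gI.$$

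We first deduce the theorem from the lemma. Consider a successful tester on $n$ copies that uses the instrument $\{\Phi_{\mathbf x,y}\}_y$ after the record $\mathbf x$. With $f$ as in (B3), set $W_{\mathbf x}=f(\mathbf x)I$ and $A_{\mathbf x}=\ln f(\mathbf x)\,I$ for complete records. For shorter records, set
$$W_{\mathbf x}=\mathbb E_\sigma\Big[\sum_y\Phi_{\mathbf x,y}^\dagger(W_{\mathbf xy})\Big],\qquad A_{\mathbf x}=\mathbb E_\rho\Big[\sum_y\Phi_{\mathbf x,y}^\dagger(A_{\mathbf xy})\Big].$$
The map $(Y_y)_y\mapsto\sum_y\Phi_{\mathbf x,y}^\dagger(Y_y)$ is unital and completely positive. Backward induction, using operator Jensen and Lemma 11, gives
$$A_{\mathbf x}\le\ln W_{\mathbf x}+(n-|\mathbf x|)\,gI.$$
In the initial memory state, the expectations of $A_\emptyset$ and $W_\emptyset$ are $\mathbb E_P[\ln f]$ and $\mathbb E_Q[f]$. Jensen's inequality and (B3) imply $ng\ge\frac13\ln(1/\delta)$, as required. It remains to prove Lemma 11.

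### 2. An interpolation lemma

The next lemma expresses a spectral part of a resolvent through the whole resolvent. Its bound does not deteriorate when eigenvalues nearly coincide.

**Lemma 12.** *Let $w>0$ be an $m\times m$ matrix with no eigenvalue in $(r/2,2r)$. Let $\Pi$ project onto its eigenvalues below $r$, and let $M=e^{5m}$. There is a real continuous function $\phi_t(z)$, defined for $t\ge2r$ and $z\in[r,2r]$, such that*
$$\Pi(w+t)^{-1}=\int_r^{2r}\phi_t(z)(w+z)^{-1}dz,\qquad|\phi_t(z)|\le M/t.$$

*Proof.* By scaling, take $r=1$. With $P_j$ the Legendre polynomials, the kernel
$$\mathcal K(\zeta,z)=\sum_{j<m}(2j+1)P_j(2\zeta-3)P_j(2z-3)$$
reproduces polynomials of degree less than $m$ under integration over $z\in[1,2]$. Let $\chi(z)=\det(w+z)$ and
$$\phi_t(z)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\mathcal K(\zeta,z)\,\chi(z)}{\chi(\zeta)\,(t-\zeta)}\,d\zeta.$$
This is real by conjugation symmetry. For an eigenvalue $\lambda$, the function $\chi(z)/(\lambda+z)$ is a polynomial of degree $m-1$. Therefore
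$$\int_1^2\frac{\phi_t(z)}{\lambda+z}\,dz=\frac1{2\pi i}\oint\frac{d\zeta}{(\lambda+\zeta)(t-\zeta)}=\frac{\mathbf 1[\lambda<1]}{\lambda+t}.$$
On the contour, Laplace's integral for $P_j$ gives $|P_j(2\zeta-3)|\le11^j$, so $|\mathcal K|\le m^211^{m-1}$. Every eigenvalue satisfies $(\lambda+2)/|\lambda-1|\le5$, so $|\chi(z)/\chi(\zeta)|\le5^m$. Together with $|t-\zeta|\ge t/2$, these give $|\phi_t(z)|\le e^{5m}/t$. ∎

### 3. Proof of Lemma 11

**Step 1: a linear term and a penalty.** Pinching $W$ with respect to the direct sum preserves $\mathbb E_\sigma[W]$. By operator Jensen, it can only increase $\mathbb E_\rho[\ln W]$. We may therefore assume $W=\bigoplus_kW_k$.

Let $w=\mathbb E_\sigma[W]$ and $\hat w=w\otimes I_2$. Fix a unit vector $u\in\mathbb C^m$, and define
$$\psi_t=(w+t)^{-1}u,\qquad\beta(Y)=\int_0^\infty\langle\psi_t|Y|\psi_t\rangle\,dt,\qquad\mathcal D(Y)=\int_0^\infty(\hat w+t)^{-1}Y(\hat w+t)^{-1}dt.$$
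Then $\beta(w)=1$ and $\mathcal D(\hat w)=I$. For any $Y>0$ on $\mathbb C^m\otimes\mathbb C^2$, two applications of the resolvent identity give
$$\begin{aligned}J(Y)&:=\mathcal D(Y)-I-\ln Y+\ln\hat w\\&=\int_0^\infty(\hat w+t)^{-1}(Y-\hat w)(Y+t)^{-1}(Y-\hat w)(\hat w+t)^{-1}dt\ \ge0.\end{aligned}\tag{D1}$$
Since $\sum_kq_k\,\beta(\mathbb E_{\sigma_{\omega_k}}[W_k])=\beta(w)=1$, we obtain
$$\langle u|\,\mathbb E_\rho[\ln W]-\ln w\,|u\rangle=\sum_kq_k\Delta_k,$$
where
$$\Delta_k:=\beta\big(\mathbb E_{\rho_{\omega_k}-\sigma_{\omega_k}}[W_k]\big)-\langle u|\mathbb E_{\rho_{\omega_k}}[J(W_k)]|u\rangle.$$

Let $w_1\le\dots\le w_m$ be the eigenvalues of $w$, and let $G$ be the function of Lemma 10 for their logarithms. The same matrix $w$, and hence the same $G$, serves for every $k$. We will prove that, for a universal constant $C$,
$$\Delta_k\le C\theta^2\big(m+G(4\omega_k)\big).\tag{D2}$$
This suffices, because Lemma 10 gives $\sum_kq_kG(4\omega_k)\le16m$.

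Fix $k$, and write $\omega=\omega_k$ and $p=1/(1+e^\omega)$. For $i,j\in\{0,1\}$, set
$$W^{ij}=\langle i|W_k|j\rangle,\qquad J_i=\langle u,i|J(W_k)|u,i\rangle,\qquad X=\beta(W^{11}).$$
For small $c$ we have $\theta^2\le p/16$, which implies $\rho_\omega\ge\sigma_\omega/2$. Together with (B1), this gives
$$\Delta_k\le2\theta|\beta(W^{10})|+\theta^2X-\tfrac14J_0-\tfrac p2J_1.\tag{D3}$$
Moreover, $J(Y)=J(Y/2)+\mathcal D(Y)/2-(\ln2)I$ and $J(Y/2)\ge0$. Hence
$$X\le2J_1+2.\tag{D4}$$

The off-diagonal qubit blocks of $W_k-\hat w$ are those of $W_k$. Cauchy–Schwarz in (D1) therefore gives, for vector-valued functions $v$ and $y$,
$$\Big|\int\langle v_t|W^{10}|\psi_t\rangle dt\Big|^2\le J_0\int\langle v_t|W^{11}+t|v_t\rangle dt,\tag{D5}$$
$$\Big|\int\langle\psi_t|W^{10}|y_t\rangle dt\Big|^2\le J_1\int\langle y_t|W^{00}+t|y_t\rangle dt.\tag{D6}$$

**Step 2: splitting the spectrum.** Call an index $i$ a *cut* if $i=m$ or $\ln(w_{i+1}/w_i)>4\omega$. For each cut, let $r_i=2w_i$ and $t_i=M^4r_i$, and let $\Pi_i$ project onto the eigenvalues at most $w_i$. Lemma 12 applies at $r_i$ and supplies a kernel $\phi_t^i$. The intervals $[r_i,2r_i]$ are disjoint.

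Let $I_i=[t_i,t_{i'})$, where $i'$ is the next cut, and let $I_m=[t_m,\infty)$. Put $\Pi(t)=\Pi_i$ on $I_i$, and $\Pi(t)=0$ before the first of these intervals. Write $\psi_t^-=\Pi(t)\psi_t$ and $\psi_t^+=\psi_t-\psi_t^-$. Then $\beta(W^{10})=T_1+T_2+T_3$, where
$$T_1=\int\langle\psi_t^+|W^{10}|\psi_t\rangle dt,\quad T_2=\int\langle\psi_t^-|W^{10}|\psi_t^-\rangle dt,\quad T_3=\int\langle\psi_t^-|W^{10}|\psi_t^+\rangle dt.$$
Define $\|v\|_*^2=\langle v|W^{11}|v\rangle$ and $X_i=\int_{r_i}^{2r_i}\|\psi_z\|_*^2\,dz$, so that $\sum_iX_i\le X$. For $t\in I_i$, Lemma 12 gives
$$\psi_t^-=\int_{r_i}^{2r_i}\phi_t^i(z)\,\psi_z\,dz,\qquad\|\psi_t^-\|_*\le\frac Mt\sqrt{r_iX_i}.\tag{D7}$$
Below, $u_j$ denotes a coordinate of $u$ in the eigenbasis of $w$.

**Step 3: the term $T_1$.** By (D7), $\int\|\psi_t^-\|_*^2dt\le\sum_iM^2r_iX_i/t_i\le X$. Hence $\int\|\psi_t^+\|_*^2dt\le4X$.

The $j$th coordinate of $\psi_t^+$ vanishes for $t\ge t_{i(j)}$, where $i(j)$ is the first cut at or after $j$. Since $t_{i(j)}/w_j\le2M^4e^{G(4\omega)}$,
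$$\int t\|\psi_t^+\|^2dt\le\sum_j|u_j|^2\ln\Big(1+\frac{t_{i(j)}}{w_j}\Big)\lesssim m+G(4\omega).$$
Now (D5) gives $|T_1|^2\lesssim(m+G(4\omega)+X)J_0$.

**Step 4: the term $T_2$.** Insert (D7) in the right factor. Then $T_2=\int\langle v_z|W^{10}|\psi_z\rangle dz$, where
$$v_z=\int_{I_i}\phi_t^i(z)\,\psi_t^-\,dt\qquad\text{for } z\in[r_i,2r_i],$$
and $v_z=0$ elsewhere. From (D7) and $\|\psi_t^-\|\le1/t$, we get
$$\|v_z\|_*\le\frac{M^2\sqrt{r_iX_i}}{t_i}\le\sqrt{X_i/r_i},\qquad\|v_z\|\le\frac M{t_i}\le\frac1{r_i}.$$
Each cut contributes at most $X_i+2$ to the integral on the right of (D5). Thus $|T_2|^2\le(X+2m)J_0$.

**Step 5: the term $T_3$.** Insert (D7) in the left factor. Then $T_3=\int\langle\psi_z|W^{10}|y_z\rangle dz$, where
$$y_z=\int_{I_i}\phi_t^i(z)\,\psi_t^+\,dt\qquad\text{for } z\in[r_i,2r_i],$$
and $y_z=0$ elsewhere. Only coordinates $j>i$ occur, so the last cut contributes nothing. Using $w_j+t\ge w_j^{3/4}t^{1/4}$,
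$$|(y_z)_j|\le M|u_j|\int_{t_i}^\infty\frac{dt}{t(w_j+t)}\le4|u_j|\,w_j^{-3/4}r_i^{-1/4}.$$
The inequality $w\ge q_k(1-p)W^{00}$ gives $W^{00}\le2\omega w$. Also $z\le w_j$ for $j>i$. Therefore
$$\int_{r_i}^{2r_i}\langle y_z|W^{00}+z|y_z\rangle dz\le48\,\omega\sqrt{r_i/w_{i+1}}\lesssim\omega e^{-2\omega}\lesssim p.$$
Summing over the cuts and applying (D6) gives $|T_3|^2\lesssim mpJ_1$.

**Step 6: conclusion.** Steps 3–5 and the arithmetic–geometric mean inequality yield
$$2\theta|\beta(W^{10})|\le\tfrac14J_0+\tfrac p4J_1+C'\theta^2\big(m+G(4\omega)+X\big)$$
for a universal $C'$. Substituting this and (D4) into (D3) gives
$$\Delta_k\le C'\theta^2\big(m+G(4\omega)\big)+(C'+1)\theta^2(2J_1+2)-\tfrac p4J_1.$$
Since $\theta^2\le2cp$, the total coefficient of $J_1$ is negative when $c$ is small. This choice of $c$ does not depend on $m$. We obtain (D2), which proves Lemma 11 and Theorem 6. ∎
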